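\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\iprod}[1]{\langle #1 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bad}{\mathcal{B}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\query}{\mathcal{Q}}
\newcommand{\pot}{\mathcal{A}_{\mathrm{pot}}}
\newcommand{\less}{\mathcal{A}_{\mathrm{hints}}}

\newtheorem{theorem}{Theorem}[section]

\title{Logarithmic Regret from Sublinear Hints via a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online linear optimization on the unit ball when the algorithm may pay for a \emph{hint} that is correlated with the next cost vector. Bhaskara, Cutkosky, Kumar, and Purohit proved that a query cost of $O(\sqrt{T})$ suffices for $O(\log T)$ regret. Their proof couples two online learners and splits the horizon at a point chosen in hindsight. We obtain the same guarantee, with smaller constants, from a half-page argument about one potential function. It uses nothing beyond the AM--GM inequality and telescoping sums. The argument also recovers their bounds for bad hints, optimism, and abstention, and it extends to the case where the correlation of the hints is unknown.
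\end{abstract}

\section{Introduction}

Advance information about the costs can greatly reduce the regret of an online learner. For online linear optimization (OLO) on the Euclidean ball, the worst-case regret over $T$ rounds is $\Theta(\sqrt{T})$~\cite{zinkevich,abrt}. Dekel et al.~\cite{dekel} reduced it to $O(\log T)$ when every round comes with a hint that is weakly correlated with the cost. Bhaskara et al.~\cite{imperfect} made that bound dimension-free and tolerant of bad hints.

Since hints may be expensive, one would like to use few of them. The main theorem of Bhaskara, Cutkosky, Kumar, and Purohit~\cite[Theorem 3.4]{source} says that this is possible. If all hints have correlation $\alpha$, then an efficient randomized algorithm has
\begin{equation}\label{eq:original}
\text{expected regret} \le \frac{78+38\log\big(1+\sum_t\norm{c_t}^2\big)}{\alpha},
\qquad
\text{expected query cost} \le 20\sqrt{\textstyle\sum_t\norm{c_t}^2},
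\end{equation}
where the $c_t$ are the cost vectors. The proof has three parts. The first is a refined analysis of Follow the Regularized Leader (FTRL), generalizing a result of Huang et al.~\cite{huang}. The second is a dynamic regret bound for an auxiliary learner that picks the query probability. The third is a case analysis that joins the two at a time chosen in hindsight. Later work considers bandit feedback~\cite{bandit} and other kinds of queries~\cite{russo,probes}, but we know of no other proof of~\eqref{eq:original}.

\paragraph{Our contributions.}
Our main result (Theorem~\ref{thm:main}) is a short proof of this guarantee in the same model, with the constants $78, 38, 20$ replaced by $1, 1, 2$. None of the three parts above is needed. The simplification comes from changing the algorithm: both the point played and the query probability are explicit functions of one potential, and the same inequality holds in every round. Like that of~\cite{source}, the algorithm takes $O(d)$ time per round and does not know $T$.

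The extensions in~\cite[Section 4]{source} follow in a few lines each. When all hints are good, we also remove the need to know $\alpha$, which was posed as an open question in~\cite[Section 7]{source}. Finally, since~\eqref{eq:original} was stated for a particular algorithm, we give a one-page proof for that algorithm too.

The ingredients have clear precedents. Potentials of the form $\sqrt{\norm{c_1+\dots+c_t}^2+C}$ appear in the minimax strategies of Abernethy et al.~\cite{abrt} and McMahan and Orabona~\cite{mo}. There $C$ measures the time remaining, whereas ours grows with the observed costs. Giving the hint a weight of $(1-\norm{x}^2)/2$ at an interior point $x$ is the idea behind~\cite{imperfect}. Rescaling $x$ to make room for a random action without bias is used for bandits by Bubeck et al.~\cite[Section 5]{bck}. The upper limit on our query probability comes from~\cite{source}. For comparison queries, Di Gregorio et al.~\cite{probes} also offset a second-order regret term by the gain from querying. Our observation is that this potential leaves enough room inside the ball for the hints to pay for its growth, round by round, up to a logarithmic total.

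\paragraph{Organization.}
Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:alg} gives the algorithm and its analysis. These two sections contain the entire proof of the main theorem. Section~\ref{sec:ext} covers the extensions, and the Supplementary Material treats the algorithm of~\cite{source}.

\section{Preliminaries}\label{sec:prelim}

We write $\B^d$ for the Euclidean unit ball in $\R^d$, $a_{1:t}$ for $a_1+\dots+a_t$, and $\log$ for the natural logarithm.

\medskip\noindent
{\bf OLO and regret.} In round $t=1,\dots,T$, the algorithm plays $\hat x_t\in\B^d$, then sees $c_t\in\B^d$ and pays $\iprod{c_t,\hat x_t}$. Its regret is
\[
\regret=\sup_{u\in\B^d}\sum_{t=1}^T\iprod{c_t,\hat x_t-u}=\sum_{t=1}^T\iprod{c_t,\hat x_t}+\norm{c_{1:T}}.
\]
Throughout, $\sigma_t=\norm{c_t}^2$ and $v_t=1+\sigma_{1:t}$.

\medskip\noindent
{\bf Hints and query cost.} Fix $\alpha\in(0,1]$, as in the analysis of~\cite{source}. Before playing, the algorithm may query a hint $h_t\in\B^d$; let $\one_t$ indicate that it does. The hint is \emph{$\alpha$-good} if $\iprod{c_t,h_t}\ge\alpha\sigma_t$, and $\bad$ is the set of rounds where this fails. The \emph{query cost} is $\query=\sum_t\one_t\,\alpha\sigma_t$.

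The adversary may choose $(c_t,h_t)$ based on all earlier rounds, but does not see the algorithm's coin for round $t$. We write $\E_t$ for the expectation over that coin, given the past and $(c_t,h_t)$. Against such an adversary the costs are random, so our upper bounds carry expectations. These can be dropped for a fixed input sequence.

\medskip\noindent
{\bf Two standard sums.} For any $\sigma_1,\dots,\sigma_T\in[0,1]$,
\begin{equation}\label{eq:sums}
\sum_{t=1}^T\frac{\sigma_t}{\sqrt{v_{t-1}}}\le2\sqrt{\sigma_{1:T}}
\qquad\text{and}\qquad
\sum_{t=1}^T\frac{\sigma_t}{v_{t-1}}\le2\log v_T.
\end{equation}
Both telescope. For the first, $\sigma_{1:t}\le v_{t-1}$ gives $\sigma_t\le2\sqrt{v_{t-1}}\,(\sqrt{\sigma_{1:t}}-\sqrt{\sigma_{1:t-1}})$. For the second, the inequality $y\le2\log(1+y)$ on $[0,1]$ gives $\sigma_t/v_{t-1}\le2\log(v_t/v_{t-1})$.

\section{Main algorithm}\label{sec:alg}

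\paragraph{Intuition and outline.}
We track a smooth upper bound on the comparator's gain $\norm{c_{1:t}}$, namely
\[
\Phi_t=\sqrt{\norm{c_{1:t}}^2+v_t}.
\]
Playing its negative gradient $x_t=-c_{1:t-1}/\Phi_{t-1}$ pays for the increase of $\Phi$ up to an error of $\sigma_t/\Phi_{t-1}$. Following a hint with probability $1/(\alpha\Phi_{t-1})$ would cancel this error. We have room for the hint with probability $(1-\norm{x_t}^2)/2=v_{t-1}/(2\Phi_{t-1}^2)$, so we use the smaller of the two numbers. Room runs short only when $\Phi_{t-1}>\alpha v_{t-1}/2$. In that case the error is already $O(\sigma_t/(\alpha v_{t-1}))$, which sums to a logarithm.

\begin{algorithm}[H]
\caption{Potential algorithm with hints $\pot$.}\label{alg:main}
\begin{algorithmic}
\REQUIRE Parameter $\alpha$
\FOR{$t=1,\dots,T$}
\STATE $\displaystyle x_t\gets-\frac{c_{1:t-1}}{\Phi_{t-1}},\qquad p_t\gets\min\left\{\frac{1}{\alpha\Phi_{t-1}},\ \frac{v_{t-1}}{2\Phi_{t-1}^2}\right\}$
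\STATE With probability $p_t$: query $h_t$ and play $\hat x_t=-h_t$
\STATE With probability $1-p_t$: play $\hat x_t=x_t/(1-p_t)$
\STATE Observe $c_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
$\pot$ always plays in $\B^d$. If $\bad=\emptyset$, then
\[
\E[\regret]\le1+\frac{\E[\log(1+\sigma_{1:T})]}{\alpha}
\qquad\text{and}\qquad
\E[\query]\le2\,\E\big[\sqrt{\sigma_{1:T}}\big].
\]
\end{theorem}

\begin{proof}
Fix a round $t$ and abbreviate $\Phi=\Phi_{t-1}$ and $v=v_{t-1}$. The play is feasible because $p_t\le1/2$ and
\begin{equation}\label{eq:feasible}
\norm{x_t}^2=1-v/\Phi^2\le1-2p_t\le(1-p_t)^2.
\end{equation}
The expected query cost of the round is $\alpha p_t\sigma_t\le\sigma_t/\Phi\le\sigma_t/\sqrt v$, so~\eqref{eq:sums} gives the bound on $\E[\query]$.

We turn to the regret. Since the hint is good,
\begin{equation}\label{eq:cost}
\E_t\iprod{c_t,\hat x_t}=\iprod{c_t,x_t}-p_t\iprod{c_t,h_t}\le\iprod{c_t,x_t}-\alpha p_t\sigma_t.
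\end{equation}
Since $2\Phi\Phi_t\le\Phi^2+\Phi_t^2$ and $\Phi_t^2-\Phi^2=2\iprod{c_t,c_{1:t-1}}+2\sigma_t$,
\begin{equation}\label{eq:potential}
\Phi_t-\Phi\le\frac{\Phi_t^2-\Phi^2}{2\Phi}=-\iprod{c_t,x_t}+\frac{\sigma_t}{\Phi}.
\end{equation}
Adding~\eqref{eq:cost} and~\eqref{eq:potential} and substituting $p_t$, we get
\[
\E_t\iprod{c_t,\hat x_t}+\Phi_t-\Phi
\le\sigma_t\left(\frac1\Phi-\alpha p_t\right)
=\sigma_t\max\left\{0,\ \frac1\Phi-\frac{\alpha v}{2\Phi^2}\right\}
\le\frac{\sigma_t}{2\alpha v},
\]
where the last step is the AM--GM inequality $\frac1\Phi\le\frac{\alpha v}{2\Phi^2}+\frac1{2\alpha v}$. Now sum over $t$ and take expectations. As $\Phi_0=1$ and $\Phi_T\ge\norm{c_{1:T}}$, the second bound in~\eqref{eq:sums} yields
\[
\E[\regret]\le1+\E\left[\sum_{t=1}^T\frac{\sigma_t}{2\alpha v_{t-1}}\right]\le1+\frac{\E[\log v_T]}{\alpha}.\qedhere
\]
\end{proof}

Since $\alpha\le1$, these bounds imply~\eqref{eq:original}. For unit-length costs, the expected number of queries is at most $2\sqrt T/\alpha$.

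\section{Extensions and applications}\label{sec:ext}

The quality of the hints entered the proof only through~\eqref{eq:cost}. Revisiting that line recovers Theorems 4.1--4.3 of~\cite{source} with smaller constants. After that we consider unknown $\alpha$.

\subsection{Bad hints and optimistic bounds}

\begin{theorem}\label{thm:bad}
For arbitrary hints, $\pot$ satisfies $\E[\query]\le2\,\E[\sqrt{\sigma_{1:T}}]$ and both of the following:
\begin{align*}
\E[\regret]&\le\E\Bigg[1+\frac{\log v_T}{\alpha}+2\sqrt{\sum_{t\in\bad}\sigma_t}+\frac{\sqrt{2\log v_T}}{\alpha}\sqrt{\sum_{t\in\bad}\norm{h_t}^2}\Bigg],\\
\E[\regret]&\le\E\Bigg[1+\frac{\log v_T}{\alpha}+\frac{\sqrt{2\log v_T}}{\alpha}\sqrt{\sum_{t\in\bad}\norm{c_t-h_t}^2}\Bigg].
\end{align*}
\end{theorem}

\begin{proof}
The query bound is proved as before. For $t\in\bad$, let $\epsilon_t=\alpha\sigma_t-\iprod{c_t,h_t}>0$. The right side of~\eqref{eq:cost} acquires the extra term $p_t\epsilon_t\le\epsilon_t/(\alpha\sqrt{v_{t-1}})$, and it remains to sum these terms. We have
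\[
\epsilon_t\le\alpha\sigma_t+\norm{c_t}\norm{h_t}
\qquad\text{and}\qquad
\epsilon_t\le\iprod{c_t,c_t-h_t}\le\norm{c_t}\norm{c_t-h_t}.
\]
Deleting the rounds outside $\bad$ only decreases $v_{t-1}$, so~\eqref{eq:sums} gives $\sum_{t\in\bad}\sigma_t/\sqrt{v_{t-1}}\le2(\sum_{t\in\bad}\sigma_t)^{1/2}$. By Cauchy--Schwarz and~\eqref{eq:sums}, any reals $b_t$ satisfy
\[
\sum_{t\in\bad}\frac{\norm{c_t}\,b_t}{\sqrt{v_{t-1}}}\le\sqrt{2\log v_T}\sqrt{\sum_{t\in\bad}b_t^2}.
\]
Take $b_t=\norm{h_t}$ for the first claim and $b_t=\norm{c_t-h_t}$ for the second.
\end{proof}

\subsection{Online learning with abstention}

In this model a query is replaced by an abstention, which has loss $-\alpha\sigma_t$ and query cost $\alpha\sigma_t$. Let $\pot$ abstain whenever it would have queried. Its expected loss in round $t$ then equals the right side of~\eqref{eq:cost}, so both bounds of Theorem~\ref{thm:main} hold unchanged.

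\subsection{Unknown correlation}

A query reveals the gain $g_t=\iprod{c_t,h_t}$ at the end of the round. The algorithm can therefore keep track of how much of the error in~\eqref{eq:potential} is still unpaid, and query only when it is behind. A budget rule of this kind is used for the unconstrained problem in~\cite[Section 6]{source}. We run Algorithm~\ref{alg:main} with the following probabilities, which do not involve $\alpha$:
\[
W_t=\sum_{\tau=1}^t\left(\frac{\sigma_\tau}{\Phi_{\tau-1}}-\one_\tau g_\tau\right),
\qquad
p_t=\begin{cases}v_{t-1}/(2\Phi_{t-1}^2)&\text{if }W_{t-1}\ge1,\\0&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:unknown}
For every $\alpha\in(0,1]$, if all hints are $\alpha$-good, then this variant satisfies
\[
\E[\regret]\le4+\frac{2\,\E[\log(1+\sigma_{1:T})]}{\alpha},
\qquad\text{and}\qquad
\query\le2\sqrt{\sigma_{1:T}}\ \text{ on every run.}
\]
\end{theorem}

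\begin{proof}
Feasibility follows from~\eqref{eq:feasible}. Since $g_t\le1$ and a query requires $W_{t-1}\ge1$, we always have $W_t\ge0$. Hence $\query\le\sum_t\one_tg_t\le\sum_t\sigma_t/\Phi_{t-1}\le2\sqrt{\sigma_{1:T}}$.

Summing~\eqref{eq:potential} and the equality in~\eqref{eq:cost} gives $\E[\regret]\le1+\E[W_T]$. Define $A_t=\sum_{\tau\le t}\sigma_\tau/(\alpha v_{\tau-1})$ and $Y_t=e^{W_t-A_t}$. By $\log(1+y)\le y$ and~\eqref{eq:sums}, we have $\log v_t\le A_t\le\frac2\alpha\log v_t$. As before, write $\Phi=\Phi_{t-1}$ and $v=v_{t-1}$.

Suppose that $W_{t-1}\ge1$. From $1-e^{-g_t}\ge g_t/2\ge\alpha\sigma_t/2$ we get $\E_t[e^{-\one_tg_t}]\le e^{-\alpha p_t\sigma_t/2}$. So, by AM--GM,
\[
\E_t[Y_t]\le Y_{t-1}\exp\left(\sigma_t\Big(\frac1\Phi-\frac{\alpha v}{4\Phi^2}-\frac1{\alpha v}\Big)\right)\le Y_{t-1}.
\]
If instead $W_{t-1}<1$, then $W_t=W_{t-1}+\sigma_t/\Phi\le2$, and
\[
Y_t-Y_{t-1}\le e^{-A_t}\big(e^{W_t}-e^{W_{t-1}}\big)\le\frac{e^2\sigma_t}{v_t\sqrt{v_{t-1}}}\le2e^2\left(\frac1{\sqrt{v_{t-1}}}-\frac1{\sqrt{v_t}}\right).
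\]
Summing over $t$ gives $\E[Y_T]\le1+2e^2\le e^3$. By Jensen's inequality, $\E[W_T]\le3+\E[A_T]$, and the theorem follows.
\end{proof}

\section{Conclusions}

Logarithmic regret at query cost $O(\sqrt T)$ follows from a one-round inequality for the potential $\sqrt{1+\norm{c_{1:t}}^2+\sigma_{1:t}}$, with no need to learn the query probability. Theorem~\ref{thm:bad} tolerates bad hints and Theorem~\ref{thm:unknown} tolerates an unknown $\alpha$. It would be interesting to achieve both at once by an equally short argument.

\appendix
\section*{Supplementary Material}

\section{The original algorithm}

Nothing above depends on this section. Here we prove~\eqref{eq:original} for the algorithm $\less$ of~\cite[Algorithm 3]{source} itself. The comparison with a query probability that switches once is taken from~\cite{source}. The saving is that an analogue of~\eqref{eq:potential} replaces their entire analysis of FTRL.

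Let $\lambda=10/\alpha$, $m_t=\max\{\sqrt{v_t},\norm{c_{1:t}}\}$, and $d_t=\min\{1,\lambda/\sqrt{v_t}\}$. In round $t$, $\less$ queries and plays $-h_t$ with probability $p_t$. Otherwise it plays the FTRL point, whose closed form is $y_t=-c_{1:t-1}/m_{t-1}$. Here $p_1=0$, and $p_{t+1}$ is the projection of $p_t-\lambda z_t/v_t$ onto $[0,d_t]$, where $z_t=-\alpha\sigma_t-\iprod{c_t,y_t}$.

\begin{theorem}
If $\bad=\emptyset$, then $\less$ satisfies $\E[\regret]\le(41+34\,\E[\log v_T])/\alpha$ and $\E[\query]\le20\,\E[\sqrt{\sigma_{1:T}}]$.
\end{theorem}

\begin{proof}
The query bound follows from $p_t\le\lambda/\sqrt{v_{t-1}}$ and~\eqref{eq:sums}. For the regret, define
\[
H_t=\min_{m\ge\sqrt{v_t}}\left(\frac{\norm{c_{1:t}}^2}{2m}+\frac m2\right),
\qquad
R_t=H_t+\sum_{\tau\le t}\iprod{c_\tau,y_\tau}.
\]
The minimum is attained at $m_t$, and $\norm{c_{1:t}}\le H_t\le m_t$. Since $\E_t\iprod{c_t,\hat x_t}\le\iprod{c_t,y_t}+p_tz_t$, it suffices to bound $R_T+\sum_tp_tz_t$ for every cost sequence.

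\emph{The potential.} The value $m=m_{t-1}+\sigma_t/m_{t-1}$ is admissible in the definition of $H_t$, so
\[
H_t\le\frac{\norm{c_{1:t}}^2}{2m_{t-1}}+\frac{m_{t-1}}2+\frac{\sigma_t}{2m_{t-1}}=H_{t-1}-\iprod{c_t,y_t}+\frac{\sigma_t}{m_{t-1}}.
\]
Thus $R_t-R_{t-1}\le\sigma_t/m_{t-1}\le1$. As $R_0=1/2$, \eqref{eq:sums} gives $R_t\le3\sqrt{v_t}$. Let $S$ be the last round with $m_S\le\alpha v_S/2$, or $S=0$ if there is none. Then $m_{t-1}>\alpha v_{t-1}/2$ for $t\ge S+2$, so~\eqref{eq:sums} also gives
\begin{equation}\label{eq:tail}
R_T\le R_S+1+\tfrac4\alpha\log v_T.
\end{equation}

\emph{The probabilities.} Let $q\in[0,d_t]$. Projection does not increase the distance to $q$. Also $z_t^2\le4\sigma_t$ and $(p_t-q)^2\le\lambda^2/v_{t-1}$. Therefore
\begin{align*}
z_t(p_t-q)&\le\frac{v_t}{2\lambda}\big((p_t-q)^2-(p_{t+1}-q)^2\big)+\frac{\lambda z_t^2}{2v_t}\\
&\le\frac{v_{t-1}(p_t-q)^2-v_t(p_{t+1}-q)^2}{2\lambda}+\frac{\lambda\sigma_t}{2v_{t-1}}+\frac{2\lambda\sigma_t}{v_t}.
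\end{align*}
Fix $\delta\in[0,d_S]$, and sum this with $q=\delta$ for $t\le S$ and $q=0$ for $t>S$. On each of the two ranges, the first term telescopes to at most $\lambda/2$. Using~\eqref{eq:sums} and $\sigma_t/v_t\le\log(v_t/v_{t-1})$ for the other terms,
\begin{equation}\label{eq:ogd}
\sum_{t=1}^Tp_tz_t\le\delta z_{1:S}+\lambda(1+3\log v_T).
\end{equation}

\emph{The choice of $\delta$.} If $R_S\le30/\alpha$, take $\delta=0$. Otherwise $S>0$ and $\sqrt{v_S}\ge R_S/3>\lambda$, so we may take $\delta=\lambda/\sqrt{v_S}$. In this case
\[
z_{1:S}=H_S-R_S-\alpha(v_S-1)\le-\alpha v_S/2,
\]
and so $\delta z_{1:S}\le-5\sqrt{v_S}\le-R_S$. In both cases $R_S+\delta z_{1:S}\le30/\alpha$. Adding~\eqref{eq:tail} and~\eqref{eq:ogd} gives $R_T+\sum_tp_tz_t\le(41+34\log v_T)/\alpha$.
\end{proof}

\end{document}
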